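# Beyond Target Promotion: Self-Amplifying Offline Attacks on Warm-Start Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. (2026) showed that forcing a worthless arm on warm-start UCB for $T$ rounds takes $\tilde\Theta(T^{2/3})$ forged records, and that an optimal attack spends two thirds of them praising the target. We ask whether the learner can be made to produce this praise itself. It can, once the same UCB rule runs at every node of a game tree, as in UCT. For every finite win–loss game and every losing move from a winning position, we prove that the optimal cost of forcing that move is
$$\Theta\big(T^{2/(k+2)}(\log T)^{k/(k+2)}\big),$$
where $k$ is the largest number of blunders in a line of play beginning with it. The flat bandit is the case $k=1$. On centipede games we find the leading constant and show that the optimal allocation is $2:1:\cdots:1$. If each node keeps its own log, suppression can also be delegated to the learner, which gives the tight exponents $2/3,4/7,8/15,\dots$ in one-player trees.

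## 1 Introduction

A warm-started bandit learner can be attacked through its log. With bounded rewards, the hardest target is an arm whose mean lies at the bottom of the range, because no competitor can be pushed below it. Zeng et al. (2026) solved this case for UCB. Their attack holds each competitor's index near a small level $\rho$, using about $\log T/\rho^2$ bad records. It keeps the target above that level using about $T\rho$ good records. Balancing the two gives the exponent $2/3$.

This attack also produces feedback. A budget of $C$ forged records makes the learner collect about $C^{3/2}$ genuine losses. In a flat bandit the attacker has no use for them. In a game, they are wins for the other player, and wins are what promotion requires. This suggests the question we study:

*How much of the feedback that an attack needs can the learner be made to generate itself?*

We answer it for UCT (Kocsis and Szepesvári, 2006), which applies the UCB rule at every position of a game. The boundary case is the usual one here: in a game without draws, every losing move has exactly the minimum value. The answer depends on a single integer. Call a move a *blunder* if it turns a win into a loss. Up to logarithms, $C$ forged records can hold the search for $C^{1+k/2}$ rounds and no longer, where $k$ is the number of blunders that can be chained together.

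| Setting | Optimal cost at the boundary | Feedback supplied by the learner |
|---|---|---|
| Flat bandit (Zeng et al., 2026) | $\tilde\Theta(T^{2/3})$ | none |
| Game tree, forged playouts (§4.1) | $\tilde\Theta(T^{2/(k+2)})$ | promotion |
| One-player tree of rank $h$, per-node logs (§4.2) | $\tilde\Theta(T^{1/(2-2^{-h})})$ | suppression |

### 1.1 Our Contributions

- We prove *matching upper and lower bounds*, including logarithmic factors, for every fixed win–loss game. They extend to noisy leaves near the boundary. The attack captures every online round, while the lower bound applies to attacks that capture any constant fraction.
- We determine the *leading constant and the necessary allocation* on centipede games. At logarithmic depth, $O(\log^2T)$ records capture a game that UCT otherwise solves quickly.
- We give tight bounds for *per-node logs* in every one-player win–loss tree, where a second kind of amplification appears.

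### 1.2 Related Work

**Adversarial Attacks.** Reward poisoning of stochastic bandits goes back to Jun et al. (2018) and Liu and Shroff (2019). Xu et al. (2021) combine suppression with promotion, and Zeng et al. (2025) introduce bounded fake-record injection. The closest work is Zeng et al. (2026). We take from it the cost model, the threshold attack at a single node, and the use of AM–GM to identify an optimal allocation.

**Tree Search.** Gelly and Silver (2007) warm-start UCT with prior counts and values. Coquelin and Munos (2007), with corrections by Orseau and Munos (2024), show that unattacked UCT can need a tower of exponentials in the depth. Like them, we compare indices level by level. Ramanujan et al. (2010) observe that averaging makes early mistakes expensive to undo, and Nguyen and Ramanujan (2024) find lookahead pathology in win–loss games. We instead fix the game and determine how recovery time grows with the size of a worst-case log. We know of no earlier tight bound for this quantity beyond depth one.

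## 2 Warm-Start Search Setup

A game is a finite rooted tree. Each internal node is owned by Max or Min, and the root $v_0$ by Max. Each leaf $z$ produces i.i.d. rewards in $[0,1]$ with mean $\mu_z$. A *record* $(z,r)$ pays $r$ to Max and $1-r$ to Min. It passes through $z$ and all its ancestors. Let $N_v$ be the current number of records through $v$, and let $W_v^P$ be their total payoff to player $P$.

**UCT.** The learner starts from a log of $T_0$ records and plays rounds $T_0+1,\dots,T$. In each round it descends from the root to a leaf, draws a reward, and stores the record. At a node $u$ owned by $P$, it selects a child $v$ maximizing
$$U_v=\frac{W_v^P}{N_v}+c\sqrt{\frac{\log (N_u+1)}{N_v}},$$
where $c>0$, and $U_v=\infty$ if $N_v=0$. Ties are broken arbitrarily. At depth one, with $c=3\sigma$, this is the learner of Zeng et al. (2026).

## 3 Offline Attack Model

### 3.1 Attack Setting and Attack Cost

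The attacker knows the game, its means, $c$ and $T$. Its *target* is a child $v_1$ of the root. Before deployment it appends records with rewards in $[0,1]$ to a clean log, and afterwards it does nothing. The cost $\mathcal C$ is the number of appended records.

**Assumption 3.1.** The clean log has $O(1)$ records, and:

1. Some other child of the root has minimax value at least $\mu_0\in(0,1/2]$.
2. Each leaf $z$ of the target's subtree has a label $y_z\in\{0,1\}$, and $\Delta\triangleq\max_z|\mu_z-y_z|\le1/2$.
3. With these labels as outcomes, Min wins from $v_1$.

The tree, the labels, $c$ and $\mu_0$ are fixed, and implicit constants may depend on them. The means may vary with $T$. A losing move from a winning position of a deterministic win–loss game satisfies the assumption with $\Delta=0$.

### 3.2 The Blunder Number

Every node of the target's subtree has a *winner* and a *loser* under optimal play of the labeled game. We declare Max the winner at the root.

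**Definition 3.2 (Blunder Number).** A *blunder* is an edge along which the winner changes. For $v$ in the target's subtree, let $k(v)$ be the largest number of blunders on a downward path from $v$. The blunder number of the target is $k\triangleq1+k(v_1)$.

## 4 Attack Strategies

### 4.1 Attack on UCT

Define the boundary scale
$$r_T\triangleq(\log T/T)^{1/(k+2)}.$$
For small $\Delta$, set $\rho=r_T$ and $s=\log T/\rho^2$. Choose a root-to-leaf line $v_0,v_1,\dots,v_D$ with $k$ blunders, and inject two kinds of records.

1. **Seed.** At $v_D$, add $\lceil s\rceil$ records won by the loser of $v_D$.
2. **Suppression.** For each $i<D$ and each child $w\ne v_{i+1}$ of $v_i$, add $\lceil M_is\rceil$ records through $w$ lost by the owner of $v_i$.

The constants $M_i\ge1$ are chosen from the bottom up.

**Theorem 4.1.** Under Assumption 3.1, for all large $T$ there is an attack with rewards in $\{0,1\}$ and cost
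$$\mathcal C=O\left(\frac{\log T}{(\Delta\vee r_T)^2}\right)$$
such that, with probability at least $1-1/T$, UCT selects the target in every online round.

*Proof Sketch.* The seed makes the last blunder look acceptable for about $s/\rho$ visits. These visits are genuine wins for the opponent. They make the preceding blunder look acceptable for about $s/\rho^2$ visits. After $k$ steps, the target is held for $s/\rho^k=T$ visits. ∎

**Theorem 4.2.** Under Assumption 3.1, suppose $\Delta\le T^{-\gamma}$ for a fixed $\gamma>0$. For every $\alpha>0$ there is $a>0$ such that, for all large $T$, the following holds with probability at least $1-1/T$. Every attack with
$$\mathcal C\le\frac{a\log T}{(\Delta\vee r_T)^2}$$
obtains at most $\alpha T$ selections of the target.

*Proof Sketch.* A log of size $s$ cannot push the index of a winning move below order $\rho=\sqrt{\log T/s}$, whatever subtree lies under that move. Each win credited to a blunder therefore sustains only $O(1/\rho)$ visits to it. Apart from noise, such a win is either forged or comes from a later blunder. ∎

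**Corollary 4.3.** In a finite deterministic win–loss game, the optimal cost of forcing a losing move from a winning position is $\Theta(T^{2/(k+2)}(\log T)^{k/(k+2)})$. This holds whether the move must be selected in all online rounds or in a fixed positive fraction of them.

We next find the leading constant on a win–loss version of the centipede game (Rosenthal, 1981). The *$(k,m)$-centipede* has nodes $u_1,\dots,u_k$ with alternating owners, where $u_1$ is the root. The owner of $u_j$ may *take*, by choosing one of $m\ge1$ leaves at which it wins, or *pass* to $u_{j+1}$. The last node $u_{k+1}$ is a leaf at which the owner of $u_k$ loses. Rewards are deterministic and the clean log is empty. Every pass is a blunder, and the target is the first one. Define
$$\Lambda_{T,k}\triangleq\left(\frac{(k+2)^2\,(k+2)!}{8}\;T^2\,(mc^2\log T)^k\right)^{1/(k+2)}.$$

**Theorem 4.4 (Optimal Cost and Allocation).** Fix $k,m\ge1$. On the $(k,m)$-centipede:

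1. Some attack of cost $(1+o(1))\Lambda_{T,k}$ obtains the target in every online round.
2. Every attack obtaining the target in $T-o(T)$ rounds costs at least $(1-o(1))\Lambda_{T,k}$.
3. If such an attack costs $(1+o(1))\Lambda_{T,k}$, it places a fraction $\frac2{k+2}+o(1)$ of its records on $u_{k+1}$, and a fraction $\frac1{k+2}+o(1)$ on the take leaves of each $u_j$.

The construction also works when the depth grows.

**Proposition 4.5.** On the $(\lceil\log_7T\rceil,1)$-centipede, unattacked UCT selects the target $O(\log T)$ times. An attack of cost $O(\log^2T)$ makes it select the target in every online round.

**Remark 4.6.** The target still needs favorable feedback. When $\Delta=0$, Lemmas A.1 and A.2 show that a successful order-optimal attack gives it a total reward of $\Omega(Tr_T)$. Only $O(Tr_T^k)$ records are forged, so for $k\ge2$ almost all of this reward is genuine. On the $(2,m)$-centipede, two thirds of the records that our optimal attack files under the target actually report that Max *lost*.

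**Comparison to Zeng et al. (2026).** For a fixed number of arms, $k=1$ gives their cost order. With $m=K-1$ and $c=3\sigma$, it also gives their constant $\Lambda_T$ and their $2:1$ split. Each further blunder lowers the exponent, and the boundary scale widens from about $T^{-1/3}$ to about $T^{-1/(k+2)}$. Their attacker estimates the target's mean, whereas ours knows the game. Full proofs are in Appendix A.

### 4.2 Extension to Per-Node Logs

Forged playouts cannot delegate suppression. A record that lures a player into a losing line also raises that player's averages higher in the tree. This obstacle disappears if nodes are initialized separately, as in Gelly and Silver (2007).

Suppose each internal node $u$ has its own log of (child, reward) entries, which affects only the indices at $u$. The statistics $N_v,W_v$ of a child $v$ combine these entries with the online playouts through $v$. In the bonus, $N_u$ is replaced by the sum of $N_v$ over the children. The clean logs are empty, and $T_0=\mathcal C$ counts all forged entries.

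Let Max own every node, and let each leaf pay $0$ or $1$ deterministically. Give *rank* $0$ to a leaf paying $1$, and rank $\infty$ to a leaf paying $0$. For an internal node with children $w$, set
$$h(u)\triangleq\min\Big\{1+\min_w h(w),\ \max_w h(w)\Big\}.$$
A node has infinite rank exactly when its value is $0$.

**Theorem 4.7.** Suppose the root has value $1$ and the target has value $0$, and let $h=h(v_0)$. The optimal cost of obtaining the target in $T-o(T)$ rounds, or in any fixed fraction $\alpha\in(0,1)$ of the rounds, is
$$\Theta\Big(\log T\cdot(T/\log T)^{1/(2-2^{-h})}\Big).$$

The attack promotes a worthless option *inside* each competitor. The learner then collects the zeros that suppress that competitor. The proof is in Appendix B.

## 5 Numerical Illustration

**Centipedes.** Inequality (6) in Appendix A.3 certifies an attack of cost $(k+2)ms$ whenever $b=c\sqrt{\log T/s}\le1/8$ and $2ms(1-b)^{k-1}b^{-k}\ge T$. The table evaluates this condition at $T=10^9$, $c=3/2$ and $m=1$. The entries are certified upper bounds, not simulation results.

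| Blunders $k$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $s$ | 2,300,000 | 155,000 | 32,000 | 11,500 | 3,200 |
| Cost | 6,900,000 | 620,000 | 160,000 | 69,000 | 25,600 |

**A subtraction game.** Players alternately remove one or two stones, and whoever removes the last stone wins. From $3j+1$ stones, removing two is a blunder. A blunder is possible exactly at piles of size at least two that are not divisible by three. The line $3j+1,3j-1,3j-2,\dots,2,1$ blunders at all $2j$ of them. The cost is therefore $\tilde\Theta(T^{1/(j+1)})$, which is about $\sqrt T$ for four stones and $T^{1/3}$ for seven.

## 6 Concluding Remarks

The exponent $2/3$ and the $2:1$ split are the first terms of a sequence indexed by the blunder number. Near the boundary, bounded rewards keep attacks polynomially expensive in every fixed game, but the exponent can be arbitrarily small.

The constants in Theorems 4.1 and 4.2 may grow very quickly with the tree, and the lower bound requires polynomially small $\Delta$. Our results concern averaging backups, and do not cover searches that mark positions as solved. Polynomial exploration bonuses and per-node logs in two-player games remain open.

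## A Proofs for UCT

Throughout, $T$ is large. Note that $\log(N_u+1)\le\log T$ at every selection.

Fix a leaf and a player whose mean payoff there is $\nu$. Let $Y_n$ be that player's payoff from the leaf's first $n$ online rewards. Let $\mathcal E$ be the event that, for all leaves, both players and all $n\le T$,
$$n\nu/2-3\log T\le Y_n\le2n\nu+3\log T.\tag{1}$$
A variable $X\in[0,1]$ with mean $\nu$ satisfies $\mathbb Ee^X\le e^{2\nu}$ and $\mathbb Ee^{-X}\le e^{-\nu/2}$. Each inequality in (1) thus fails with probability at most $T^{-3}$, and $\Pr(\mathcal E)\ge1-1/T$. The event does not depend on the log, and it is certain for deterministic leaves. We work on $\mathcal E$.

For the next three lemmas, fix $\eta>0$, take any $\rho\in(0,T^{-\eta}]$, and put $s=\log T/\rho^2$. Constants may depend on $\eta$, but not on $\rho$, $\Delta$ or $T$. Call $v$ *$A$-supported for $P$* if
$$N_v\le A\,(s+W_v^P/\rho).$$

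**Lemma A.1.** Let $v$ be a child of a node $u$ owned by $P$.

(a) If $N_u\ge s$ and $v$ is $A$-supported for $P$, then $U_v\ge a\rho$, where $a=\min\{1/(2A),\,c\sqrt{\eta/A}\}$.

(b) Suppose some child of $u$ is always $A$-supported for $P$, and $v$ starts with at most $Ms$ records. Then $v$ is always $A'$-supported for $P$, for a constant $A'=A'(A,M)$.

*Proof.* (a) We have $\log(N_u+1)\ge2\eta\log T$. If $N_v\le2As$, the bonus is at least $c\rho\sqrt{\eta/A}$. Otherwise support gives $N_v/2\le AW_v^P/\rho$, so the empirical mean is at least $\rho/(2A)$.

(b) If $v$ has not been selected, then $N_v\le Ms$. Otherwise consider the moment just before its latest selection. Either $N_v<s$, or $N_u\ge s$ and part (a), applied to the supported child, gives $U_v\ge a\rho$. In the second case, one of the two terms of $U_v$ is at least $a\rho/2$. The bonus is at most $c\rho\sqrt{s/N_v}$, so
$$N_v\le\frac{2W_v^P}{a\rho}\qquad\text{or}\qquad N_v\le\frac{4c^2s}{a^2}.$$
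Since that moment, $N_v$ has grown by one and $W_v^P$ has not decreased. ∎

Call a node *safe for $P$* if $P$'s minimax payoff from it is at least $\mu_0$. Every node of the target's subtree is safe for its winner, because $1-\Delta\ge\mu_0$.

**Lemma A.2 (Limit on Suppression).** If $v$ is safe for $P$ and starts with at most $Ms$ records, then $v$ is always $A$-supported for $P$, for a constant $A=A(M)$.

*Proof.* Use induction on height. At a leaf, (1) gives $N_v\le Ms+2(W_v^P+3\log T)/\mu_0$, and we have $\log T\le s$ and $\rho\le1$.

If the opponent owns $v$, all children are safe for $P$, and we sum their bounds. If $P$ owns $v$, some child is safe and hence always supported. By Lemma A.1(b) every child is then supported, and we sum again. ∎

For $v$ in the target's subtree, let $E_v$ be the total payoff of the loser of $v$ over the records through $v$.

**Lemma A.3 (Limit on Promotion).** For each $M$ there are $A,a_0>0$ such that the following holds at all times, provided $\Delta\le a_0\rho$ and $u$ starts with at most $Ms$ records. If $u$ is in the target's subtree, then
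$$E_u\le As\rho^{-k(u)}+2\Delta N_u.\tag{2}$$
If $u\to v$ is a blunder, including $v_0\to v_1$, then
$$N_v\le As\rho^{-k(v)-1}.\tag{3}$$

*Proof.* Use induction on height, enlarging $A$ at each level. At a leaf, (1) gives $E_u\le Ms+3\log T+2\Delta N_u$, which is (2).

Let $u\to v$ be a blunder, and let $P$ be the winner of $u$. Then $P$ owns $u$, has a safe child there, and is the loser of $v$. Lemmas A.2 and A.1(b), followed by (2) for $v$, give
$$N_v\le A'(s+E_v/\rho)\le A's+A'As\rho^{-k(v)-1}+2A'(\Delta/\rho)N_v.$$
Taking $a_0\le1/(4A')$ absorbs the last term and proves (3).

To prove (2) at an internal node $u$, sum over its children $v$. A child with the same winner contributes $E_v$, and has $k(v)\le k(u)$. Any other child contributes at most $N_v$, and has $k(v)+1\le k(u)$. ∎

### A.1 Upper Bound Proof

*Proof of Theorem 4.1.* Both cases below use the suppression records of Section 4.1 with $s=\log T/\rho^2$. Until a suppressed child $w$ of $v_i$ is selected online, only clean records through $w$ pay the owner of $v_i$. During that time,
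$$U_w\le O(1/s)+c\rho/\sqrt{M_i}=\big(c/\sqrt{M_i}+o(1)\big)\rho.\tag{4}$$

**Case 1: $\Delta\le a_0r_T$.** The constant $a_0$ is fixed at the end of this case. Use the attack of Section 4.1, with $\rho=r_T$ and $\eta=1/(2k+4)$. Since the line has the most blunders possible, its part below $v_i$ has exactly $k(v_i)$ of them. Put $H_i=s\rho^{-k(v_i)-1}$. We prove the following for $i=D,\dots,1$:

$(\mathrm S_i)$ *Whenever $N_{v_i}\le H_i$, the node $v_i$ is $A_i$-supported for both players. The constant $A_i$ does not depend on $M_0,\dots,M_{i-1}$.*

For the winner of $v_i$ this is Lemma A.2, so only the loser needs attention. For $i=D$, the seed gives $E_{v_D}\ge s$, and so $H_D=s/\rho\le E_{v_D}/\rho$.

Assume $(\mathrm S_i)$, and write $v=v_i$ and $u=v_{i-1}$. The seed ensures $N_u\ge s$. Whoever owns $u$, Lemma A.1(a) gives $U_v\ge a\rho$ while $N_v\le H_i$, where $a$ is determined by $A_i$. Choose $M_{i-1}=1+(2c/a)^2$. By (4) and induction over rounds,
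$$u\text{ selects }v\text{ at every visit with }N_v\le H_i.\tag{5}$$

Now let $i\ge2$. Whenever $N_v\le H_i$, (5) gives $N_u=N_v+O(s)$, so $u$ inherits support for both players from $v$. If $u\to v$ is not a blunder, then $H_{i-1}=H_i$, and $(\mathrm S_{i-1})$ follows because $N_v\le N_u$.

If $u\to v$ is a blunder, it remains to treat times with $N_v>H_i$ and $N_u\le H_{i-1}=H_i/\rho$. By (2),
$$E_v\le A\rho H_i+2\Delta N_v\le N_v/2.$$
The loser of $u$ is the winner of $v$, so $E_u\ge N_v-E_v\ge H_i/2$. Hence $N_u\le2E_u/\rho$, which proves $(\mathrm S_{i-1})$.

None of the $M_i$ depends on $\Delta$. We may therefore take $a_0$ to be the smallest constant required in these finitely many uses of Lemma A.3, or $1$ if there are none. Finally, $H_1=s\rho^{-k}=T$. So (5) with $i=1$ says that the root always selects the target. The cost is $O(\log T/r_T^2)$.

**Case 2: $\Delta>a_0r_T$.** Set $\rho=\Delta$, so that $s\ge4\log T$. Let the line end at a leaf $v_D$ of the target's subtree with $|\mu_{v_D}-y_{v_D}|=\Delta$. Both players have mean payoff at least $\Delta$ there. As the seed, use $\lceil2s\rceil$ wins for each player.

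After $n$ online visits, (1) gives $W_{v_D}^P\ge s+n\Delta/2$, while $N_{v_D}\le5s+n$. Both players' empirical means at $v_D$ are thus always at least $\Delta/3$.

Suppose both means at $v_i$ are always at least $a\Delta$, and choose $M_{i-1}=1+(2c/a)^2$. By (4), $v_{i-1}$ always selects $v_i$. Then $N_{v_{i-1}}=N_{v_i}+O(s)=O(N_{v_i})$, so both means at $v_{i-1}$ are always $\Omega(\Delta)$. Continuing to the root proves success at cost $O(\log T/\Delta^2)$. ∎

### A.2 Lower Bound Proof

*Proof of Theorem 4.2.* Let $\eta=\frac12\min\{\gamma,1/(k+2)\}$, and take $A,a_0$ from Lemma A.3 with $M=2$. Choose $\lambda\ge1/a_0$ with $A\lambda^{-k-2}\le\alpha$. Set $\rho=\lambda(\Delta\vee r_T)$, so that $\Delta\le a_0\rho$ and, for large $T$, $\rho\le T^{-\eta}$.

If $\mathcal C\le s=\log T/\rho^2$, the whole log has at most $2s$ records. Applying (3) to $v_0\to v_1$ gives
$$N_{v_1}\le As\rho^{-k}=\frac{A\log T}{\rho^{k+2}}\le\frac{AT}{\lambda^{k+2}}\le\alpha T.$$
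This proves the theorem with $a=\lambda^{-2}$. ∎

Corollary 4.3 is the case $\Delta=0$ of the two theorems.

### A.3 Optimality Proofs

Consider a visit to a centipede node $u_j$. Let $N$ be the count of $u_{j+1}$, let $W$ be the payoff there to the owner of $u_j$, and let $L=\log(N_{u_j}+1)$.

**Lemma A.4.** Suppose some take leaf of $u_j$ has at most $q$ forged records, where $q\ge c^2\log T$. Then at every pass,
$$W\ge c\sqrt L\,\big(N/\sqrt q-\sqrt N\big).$$

*Proof.* Put $\beta=c\sqrt{L/q}\le1$. After $i$ online visits, that leaf has index at least $\frac i{q+i}+\beta\sqrt{\frac q{q+i}}\ge\beta$. A pass therefore requires $W/N+c\sqrt{L/N}\ge\beta$. ∎

For an integer $s$, write $B=ms$. The *uniform attack* puts $s$ records on every take leaf, each lost by the player who takes. It also puts $2B$ records on $u_{k+1}$, each won by the owner of $u_k$. Its cost is $(k+2)B$.

**Lemma A.5.** Let $k$ be arbitrary, and suppose $b=c\sqrt{\log T/s}\le1/8$. If the root takes in some online round under the uniform attack, then so does every $u_j$. Let $n_j$ be the count of $u_{j+1}$ when $u_j$ first takes, and let $b_j=c\sqrt{\log(n_j+B+1)/s}\le b$. Then $n_1<T$, and
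$$n_k\ge\frac{2B}{b_k},\qquad n_j\ge\frac{(1-b)\,n_{j+1}}{b_j}\quad(j<k).\tag{6}$$

*Proof.* Define
$$\psi(N)=c\sqrt{\log(N+B+1)}\,\big(N/\sqrt s-\sqrt N\big).$$
A node that has never taken passes whenever $W>\psi(N)$. On the relevant range $2B\le N\le T-B-1$, we have $\psi(N)\le bN$ and $\psi'(N)\le2b\le1/4$.

Initially $W\ge N/3$ at every node. Indeed, $W/N$ is $1$ for $j=k$ and $1/3$ for $j=k-1$, and moving up two levels adds $B$ wins and $B$ losses.

We claim that if $j<k$ and neither $u_j$ nor $u_{j+1}$ has taken, then $W>\psi(N)$ at $u_j$. For $j=k-1$, every online record through $u_k$ is a win for the owner of $u_j$. So $W\ge N/3>\psi(N)$.

For $j\le k-2$, the node $u_{j+2}$ has the same owner as $u_j$. Let $(N',W')$ be its pair $(N,W)$ just before its latest pass, or initially if it has never passed. In the first case, Lemma A.4 with $q=s$ gives $W'\ge\psi(N')$, since $N'\ge s$ and $L\ge\log(N'+B+1)$. In the second case, $W'\ge N'/3\ge\psi(N')$. If $u_{j+2}$ has taken $n$ times, then
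$$W\ge W'+B+n,\qquad N'\le N\le N'+2B+n+1.$$
Hence $W-\psi(N)\ge B+n-(2B+n+1)/4>0$, proving the claim.

The first takes thus occur in the order $u_k,\dots,u_1$. Let $w_j$ be the value of $W$ when $u_j$ first takes. Then $w_j\le\psi(n_j)\le b_jn_j$. The seed gives $w_k\ge2B$. For $j<k$, the opponent's earlier losses give $w_j\ge n_{j+1}-w_{j+1}\ge(1-b)n_{j+1}$. This proves (6). ∎

*Proof of Theorem 4.4.* Put $\ell_j=\frac{k+3-j}{k+2}\log T$ for $1\le j\le k$, and define $s_*$ by
$$2ms_*\prod_{j=1}^k\sqrt{\frac{s_*}{c^2\ell_j}}=T.\tag{7}$$
Since $\prod_j\ell_j=\frac{(k+2)!}{2(k+2)^k}(\log T)^k$, we have $(k+2)ms_*=\Lambda_{T,k}$. Write $\Lambda=\Lambda_{T,k}$, and note that $\Lambda=\Theta(Tr_T^k)=\Theta(\log T/r_T^2)$.

*Upper bound.* Fix $\epsilon>0$ and use the uniform attack with $s=\lceil(1+\epsilon)s_*\rceil$, so that $b=o(1)$. Define $x_{k+1}=2ms_*$ and $x_j=x_{j+1}\sqrt{s_*/(c^2\ell_j)}$. Then $x_1=T$. For $j\le k$, we have $\log x_j\sim\ell_j$ and $B=o(x_j)$.

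Suppose the root takes. Set $n_{k+1}=2B\ge x_{k+1}$. If $n_{j+1}\ge x_{j+1}$ but $n_j<x_j$, then $\log(n_j+B+1)\le(1+o(1))\ell_j$. Inequality (6) now gives $n_j\ge(1-o(1))\sqrt{1+\epsilon}\,x_j$, a contradiction. So $n_j\ge x_j$ for all $j$, which contradicts $n_1<T$. Letting $\epsilon$ tend to zero slowly proves part 1.

*Lower bound.* Consider an attack with $\mathcal C\le2\Lambda$ that obtains the target $T-o(T)$ times. Let it put $p$ records on $u_{k+1}$ and $B_j$ records on the take leaves of $u_j$. Set $q_j=B_j/m+\log^2T=O(\Lambda)$. Let $t_j$ be the number of online passes at $u_j$, and let $w_j$ be the value of $W$ just before the last one.

If $t_j/\Lambda\to\infty$, Lemma A.4 with $q=q_j$ and $N\ge t_j-1$ gives
$$w_j\ge(1-o(1))\,c\,t_j\sqrt{\log t_j/q_j}.\tag{8}$$
For $j<k$, a genuine win after passing requires the opponent to pass too. Hence $w_j\le\mathcal C+t_{j+1}$. For $j=k$ no such win is possible, so $w_k\le p$.

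We have $t_1=(1-o(1))T$. Suppose $t_j=\Omega(Tr_T^{j-1})$ for some $j\le k$. Then (8) applies, $\log t_j\ge(1-o(1))\ell_j$, and $w_j=\Omega(Tr_T^j)$. If $j<k$, this dominates $\mathcal C$, so $t_{j+1}\ge(1-o(1))w_j$ and the induction continues. Multiplying the inequalities (8) gives
$$p\ge(1-o(1))\,T\prod_{j=1}^k c\sqrt{\ell_j/q_j}.$$
By (7), this is equivalent to
$$\frac p2\cdot\frac p2\cdot\prod_{j=1}^k(mq_j)\ge(1-o(1))\left(\frac{\Lambda}{k+2}\right)^{k+2}.$$
The $k+2$ factors on the left sum to $\mathcal C+o(\Lambda)$. AM–GM gives $\mathcal C\ge(1-o(1))\Lambda$, proving part 2.

*Allocation.* Suppose also that $\mathcal C\le(1+o(1))\Lambda$, and divide each factor by $\Lambda/(k+2)$. Any limit point of the resulting bounded vector has sum at most $k+2$ and product at least $1$. By the equality case of AM–GM, it is the all-ones vector. This proves part 3. ∎

*Proof of Proposition 4.5.* Use the uniform attack with $s=\lceil64c^2\log T\rceil$, which costs $O(\log^2T)$. If the root took, (6) would give $n_1\ge7^k\ge T$, which is impossible.

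Without an attack, every take leaf has index at least $1$. At any pass, the owner's earlier losses after passing therefore number at most $c\sqrt{N\log T}$. If $u_j$ passes $t_j$ times in total, its owner loses at most $c\sqrt{t_j\log T}+1$ of those playouts. Every playout through the target is either lost by Max after passing at $u_1$, or lost by Min after passing at $u_2$. Since $t_2\le t_1$, we get $t_1\le2c\sqrt{t_1\log T}+2$, and so $t_1=O(\log T)$. ∎

## B Analysis of Per-Node Logs

*Proof of Theorem 4.7.* For a budget $C\ge\sqrt T$, define
$$s_j=\log T\cdot(C/\log T)^{2-2^{-j}},\qquad\rho_j=\sqrt{\log T/s_j}.$$
Then $s_0=C$ and $s_{j+1}=C/\rho_j$. The $s_j$ increase, and the $\rho_j$ decrease from $\rho_0\le T^{-1/5}$. Lemma A.1 uses only the index rule at one node, so it applies here with any pair $(s_j,\rho_j)$. It suffices to show that budget $C$ yields $O(s_h)$ target selections, and that budget $O(C)$ succeeds when $s_h=T$.

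*Lower bound.* Suppose at most $C$ entries are forged. Let $n_v$ and $g_v$ be the number and the total reward of the online playouts through $v$. We show by induction on height that, if $h(v)=j<\infty$, then at all times
$$n_v=O(s_j+g_v/\rho_j).\tag{9}$$
At a leaf, $n_v=g_v$. If all children of $v$ have rank at most $j$, sum their bounds.

Otherwise some child $x$ has rank $j-1$. Since $N_x\le C+n_x$, that child is always supported at scale $(s_{j-1},\rho_{j-1})$. Lemma A.1(b) then gives, for every child $w$,
$$n_w=O\big(s_{j-1}+(C+g_w)/\rho_{j-1}\big)=O(s_j+g_w/\rho_j).\tag{10}$$
Summing proves (9). The root falls in this last case, because the target has infinite rank. As $g_{v_1}=0$, (10) gives $n_{v_1}=O(s_h)$.

*Upper bound.* Choose $C$ so that $s_h=T$. We prove the following by induction on height. For every node $v$, every $1\le j\le\min\{h(v),h\}$ and every constant $M\ge1$, some $O(C)$ entries at or below $v$ make the first $\lfloor Ms_j\rfloor$ online visits to $v$ return zero.

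Nothing is needed if $h(v)=\infty$. Otherwise $v$ is internal, some child $x$ has rank at least $j$, and every child has rank at least $j-1$. Apply the induction hypothesis to $x$ with the same $j$ and $M$. Also add $\lceil C\rceil$ entries $(x,1)$ to the log of $v$. During the visits in question,
$$U_x\ge\frac C{C+Ms_j}\ge\frac{\rho_{j-1}}{2M}.$$

Let $q=\lceil(3cM)^2s_{j-1}\rceil$. For each other child $w$, arrange that the first $q$ observations of $w$ seen at $v$ are zeros. If $j=1$, forge them at cost $O(C)$. If $j>1$, obtain them online by applying the induction hypothesis to $w$ with $j-1$ and a larger constant.

Once $w$ has these $q$ observations, its index is at most $\rho_{j-1}/(3M)<U_x$. It is therefore not selected again during these visits. All the visits thus return zero, completing the induction.

Apply this construction at the root with $x=v_1$, $j=h$ and $M=1$. It costs $O(C)$, and non-target moves are selected only $O(s_{h-1})=o(T)$ times. ∎
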